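\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Ladder GPnP:\\ High-Accuracy Posterior Sampling from Proximal Generators Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative Plug-and-Play (GPnP) \cite{BB} alternates two black-box samplers, called proximal generators, one for the prior and one for the forward model. Its stationary distribution is the posterior for a prior that has been blurred at the step size $\gamma$. Reducing the blur therefore slows the chain, and reaching error $\eps$ takes a number of generator calls that is polynomial in $1/\eps$.

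In this paper, we separate the blur from the step size without evaluating any energy, gradient or score. For arbitrary energies on $\RR^d$ and any $\tau<\gamma$, we construct a reversible chain that moves at scale $\gamma$ and whose stationary distribution is blurred only at scale $\tau$. Under a one-sided condition on the prior, each correction costs $O(d\log^2(\gamma/\tau))$ calls. For a smooth convex prior energy with condition number $\kappa$ and any convex forward energy, we reach total variation error $\eps$ in $O(\kappa d\log(\kappa d/\eps)+d\log^2(1/\eps))$ expected calls. The cost remains polylogarithmic in $1/\eps$ for two nonsmooth convex energies. Finally, every algorithm needs $\Omega(d\log^2(1/\eps))$ calls, even when $\kappa=3$ and the forward model is a known Gaussian, so the cost of the correction is optimal.
\end{abstract}

\noindent\textbf{Keywords:} Plug and Play, split Gibbs sampling, Bernoulli factory, oracle complexity

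\section{Introduction}

Posterior samples show which features of a reconstructed image are supported by the measurements. It is convenient to produce such samples from two independent modules, one describing the sensor and one describing the images, just as Plug-and-Play \cite{PnP} does for point estimates.

Bouman and Buzzard \cite{BB} proposed GPnP for this purpose. Each module is a proximal generator, which samples from its own density multiplied by a Gaussian of width $\gamma$. Their main theorem says that alternating the two generators gives a reversible Markov chain, whose stationary distribution is the posterior with the prior convolved with that Gaussian. The same chain is known as the split Gibbs sampler \cite{VDC,Rendell}, and it underlies several samplers with diffusion priors \cite{Coeurdoux,Wu,XuChi}. Its bias and convergence rate were quantified in \cite{VPD,Yuan}. One parameter controls both, so the resulting costs are polynomial in the inverse error $1/\eps$.

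The bias can be removed when more is known about one of the modules. Composite samplers \cite{LST,Mou,LiuChewi} use a generator, there called a restricted Gaussian oracle, for one energy, and values or gradients for the other. In particular, Liu and Chewi \cite{LiuChewi} need $\tilde O(\kappa\sqrt d\log^4(1/\eps))$ calls, where $\kappa$ grows with the curvature of the energy that is differentiated. Dang and Liang \cite{DangLiang} treat two nonsmooth energies using proximal maps and function values. Wang, Weare and Dinner \cite{WWD} cancel the blur for a known linear Gaussian forward model, as long as $\gamma$ stays below a threshold set by the measurement noise. They also propose replica exchange across scales. Exact acceptance steps have been built from scores \cite{Lam}, and high accuracy is possible with light-tailed stochastic gradients \cite{CCDR}. A generator of width $\tau$ does supply a stochastic gradient of the blurred energy, but its variance is of order $d/\tau^2$, so this route again has polynomial cost.

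In this paper, we show that the generators alone are enough, and we determine how many calls are needed. Our tool is a random walk on a ladder of scales between $\gamma$ and a much smaller $\tau$. The walk produces a coin whose odds are exactly the ratio of the two blurred prior densities at a given point.

Our first theorem uses this coin to extend the theorem of \cite{BB}: for arbitrary energies, the blur of the stationary distribution can be set to any $\tau<\gamma$ while the chain still moves at scale $\gamma$. We then obtain samplers whose cost is polylogarithmic in $1/\eps$, and a matching lower bound of order $d\log^2(1/\eps)$. To our knowledge, these are the first high-accuracy guarantees, and the first tight bound, when both energies are available only through generators. The results differ from those above in that they (a) use no values, gradients or scores; (b) do not depend on the curvature of the forward model; and (c) allow both energies to contain hard constraints.

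Several ingredients are borrowed. The walk is a form of simulated tempering \cite{MP}, analyzed as an electrical network \cite{DS}. The race between its two ends follows the two-coin algorithm of \cite{GLR}. Repeating the states of a chain a random number of times to change its target comes from \cite{SZ,Andral}. Sampling at a fixed smoothing scale and finishing with a rejection step is the plan of \cite{LST} and of the recent preprint \cite{Terminal}; we know the latter only in part and make no quantitative comparison with it. Our contributions are the coin built from generator calls, the bounds on its cost, and the lower bound.

\section{Ladder GPnP Theory}
\label{sec:theory}

Let $u_0,u_1:\RR^d\to[0,\infty]$ be measurable energies for the prior and the forward model, and put $f_i=e^{-u_i}$. The posterior is
$$
p=\frac{f_0f_1}{Z},\qquad 0<Z=\int f_0f_1\,dx<\infty .
$$
The two energies play symmetric roles, so any hypothesis on $u_0$ may be placed on $u_1$ instead. We write $g_t$ for the density of $N(0,tI)$, $W$ for a standard Gaussian vector, and $\TV$ for half the $L^1$ distance. All constants hidden in $O(\cdot)$ are absolute, and $0<\eps\le 1/2$.

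\subsection{Generators and the Blurred Posterior}

The proximal generator $F_i(v;\sigma)$ returns a fresh sample from
$$
q_i(x|v;\sigma)\propto f_i(x)\,g_{\sigma^2}(x-v).
$$
A \emph{call} is one such sample, at a center $v$ and a width $\sigma>0$ of our choice. Calls are our only access to the energies.

Define $h_0=f_0$ and, for $t>0$,
$$
h_t=f_0*g_t,\qquad Z_t=\int f_1h_t\,dx,\qquad \tilde p_t=\frac{f_1h_t}{Z_t}.
$$
We fix $\gamma$ with $Z_{\gamma^2}<\infty$, which is automatic if $f_0$ or $f_1$ is integrable. A \emph{sweep} of GPnP is the update $x\mapsto F_1(F_0(x;\gamma);\gamma)$, and $P$ denotes its kernel. It is a Gibbs update for the joint density proportional to $f_1(x)f_0(y)g_{\gamma^2}(x-y)$. Hence $P$ is reversible with respect to $\tilde p_{\gamma^2}$, which is Theorem~1 of \cite{BB}.

For $0<\tau<\gamma$, passing from $\tilde p_{\gamma^2}$ to $\tilde p_{\tau^2}$ means reweighting by
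\begin{equation}\label{eq:r}
r(x)=\frac{h_{\tau^2}(x)}{h_{\gamma^2}(x)}\in\bigl(0,(\gamma/\tau)^d\bigr].
\end{equation}
We cannot evaluate $r(x)$, but we can toss a coin with these odds.

\subsection{A Coin from a Ladder of Generators}
\label{sec:coin}

Let $f$ be $f_0$ or $f_1$. A \emph{ladder} is a list $\varphi_0,\dots,\varphi_n$ of isotropic Gaussian densities, with $n\ge1$. Put $H_j=\int f\varphi_j\,dx$. One call gives a sample from $f\varphi_j/H_j$.

Consider the following walk on the rungs $\{0,\dots,n\}$. From rung $j$, pick $k=j\pm1$ with equal probability. If $k$ is not a rung, stay at $j$. Otherwise draw $Y\sim f\varphi_j/H_j$, and move to $k$ with probability
$$
\frac{\varphi_k(Y)}{\varphi_j(Y)+\varphi_k(Y)} .
$$
This probability involves only known Gaussians.

A \emph{trial} starts the walk at $0$ or $n$, with equal probability, and stops it at the first positive time at which it lies in $\{0,n\}$. The \emph{ladder coin} repeats independent trials until one stops at the end opposite to its start. It shows heads if that trial went from $0$ to $n$, and tails otherwise. Lemma~\ref{lem:coin} in the appendix shows that the probability of heads is exactly $H_n/(H_0+H_n)$.

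We write $\textsc{Coin}(x)$ for the ladder coin with $f=f_0$ and
\begin{equation}\label{eq:ladder}
\varphi_j=g_{t_j}(\cdot-x),\qquad t_j=\gamma^2(\tau/\gamma)^{2j/n},\qquad n=\bigl\lceil 4\sqrt d\,\log(\gamma/\tau)\bigr\rceil .
\end{equation}
It shows heads with probability $r(x)/(1+r(x))$.

\subsection{Markov Chains from the Coin}

Fix an integer $K\ge1$. One step of \emph{Ladder GPnP} tosses the coin at the current point. On heads, it returns that point. On tails, it applies $K$ sweeps at scale $\gamma$ and tosses again at the new point, continuing until heads appears. Let $Q$ be the kernel of this step.

For a reversible kernel, $\gap$ denotes one minus its norm on the mean-zero functions in $L^2$ of the stationary distribution. All proofs are in the appendix.

\begin{thm}\label{th:chain}
Let $0<\tau<\gamma$.
\begin{enumerate}
\item[(a)] For arbitrary $u_0$ and $u_1$, a step of Ladder GPnP ends almost surely from every starting point, and $Q$ is reversible with stationary distribution $\tilde p_{\tau^2}$.
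\item[(b)] Suppose that, for some $M\ge1$,
\begin{equation}\label{eq:onesided}
h_0(x)\le M\,h_t(x)\qquad\text{for all $x$ and all } 0<t\le\gamma^2 .
\end{equation}
Then at every $x$, a toss uses at most $6M^3n(n+1)$ expected calls. In stationarity, a step uses at most $1+MZ_{\gamma^2}/Z$ expected tosses. Moreover,
$$
\gap(Q)\ge\frac{\lambda}{M+\lambda},\qquad\text{where }\lambda=\gap(P^K).
$$
\end{enumerate}
\end{thm}

Suppose that $M$ and $Z_{\gamma^2}/Z$ are bounded by constants, and take $K=\lceil1/\gap(P)\rceil$. Then $Q$ has a constant gap, and one step costs
$$
O\!\left(\frac1{\gap(P)}+d\log^2\frac\gamma\tau\right)
$$
expected calls. Here $P$ is the chain at the coarse scale $\gamma$. To have the same stationary distribution, GPnP itself must be run at scale $\tau$, where its relaxation time is of order $\tau^{-2}$ even for Gaussians (Section~\ref{sec:results}).

\section{Sampling from the Posterior to High Accuracy}
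\label{sec:sampling}

In this section, we produce a sample within $\eps$ of $p$ itself. Running $Q$ to convergence would use about $\log(1/\eps)$ tosses. A rejection step needs only a constant number, because a coin with odds $r\le3$ can be converted into a coin with probability $r/4$ (Lemma~\ref{lem:factory}). Figure~\ref{fig:alg} lists both procedures.

\begin{figure}[ht]
\centering
\fbox{\parbox{0.8\textwidth}{\small
\begin{algorithmic}
\Procedure{Ladder-Step}{$X,\gamma,\tau,K$}
 \While{$\textsc{Coin}(X)$ shows tails}
  \State apply $K$ sweeps at scale $\gamma$ to $X$
 \EndWhile
 \State \textbf{return} $X$
\EndProcedure
\Procedure{Ladder-Sample}{$x_{\rm init},\gamma,\eps,K$}
 \State $\tau\gets\eps\gamma/2$
 \Loop
  \State $X\gets$ result of $K$ sweeps at scale $\gamma$ from $x_{\rm init}$
  \State with probability $r(X)/4$, simulated from $\textsc{Coin}(X)$, \textbf{return} $X$
 \EndLoop
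\EndProcedure
\end{algorithmic}}}
\caption{One step of the reversible chain, and the rejection sampler built from the same coin.}
\label{fig:alg}
\end{figure}

Call $\gamma$ \emph{admissible} if
\begin{equation}\label{eq:adm}
h_0\le e^{\sigma/(2\gamma)}h_{\sigma^2}\quad\text{and}\quad Z_{\sigma^2}\le e^{\sigma/(2\gamma)}Z\qquad\text{for all }0<\sigma\le\gamma .
\end{equation}
This condition does not involve $\eps$, and it allows a bias of constant size at scale $\gamma$.

\begin{thm}\label{th:sample}
Suppose that $\gamma$ is admissible and that $\TV(P^K(x_{\rm init},\cdot),\tilde p_{\gamma^2})\le\eps/50$. Then the output of \textsc{Ladder-Sample} is within $\eps$ of $p$ in total variation, and the expected number of calls is at most
$$
30K+O\bigl(d\log^2(1/\eps)\bigr).
$$
\end{thm}

No convexity is assumed. Whenever GPnP can sample its own biased target at an admissible scale, the true posterior costs a constant factor more, plus $O(d\log^2(1/\eps))$ calls.

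\section{Special Models}
\label{sec:special}

We now check the hypotheses for several classes of energies.

\subsection{Lipschitz or Blurred Prior}

Let $u_0$ be $G$-Lipschitz and let $u_1$ be arbitrary. Neither needs to be convex. Jensen's inequality and Gaussian concentration, \eqref{eq:conc} below, give
$$
e^{-G\sigma\sqrt d}\le h_{\sigma^2}/h_0\le e^{G\sigma\sqrt d+G^2\sigma^2/2}.
$$
So $\gamma=1/(4G\sqrt d)$ is admissible, and Theorems~\ref{th:chain} and~\ref{th:sample} apply. This covers $\ell_1$ and total variation priors.

Next, let $f_0$ be proportional to $p_0*g_{\sigma^2}$ for an arbitrary distribution $p_0$. These are the priors associated with MMSE denoisers in \cite{BB}. Since $g_{\sigma^2}\le(1+t/\sigma^2)^{d/2}g_{\sigma^2+t}$, condition \eqref{eq:onesided} holds with $M=\sqrt e$ and $\gamma^2=\sigma^2/d$.

\subsection{Smooth Convex Prior}

\begin{cor}\label{cor:smooth}
Let each $u_i$ be closed and $\alpha_i$-strongly convex, with $\alpha_i\ge0$, and let $\nabla u_0$ be $L$-Lipschitz. Suppose that $0<\alpha=\alpha_0+\alpha_1\le L$, and put $\kappa=L/\alpha$. Let $x_*$ be the mode of $p$, and assume that
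$$
\|\nabla u_0(x_*)\|^2\le Ld,\qquad \|x_{\rm init}-x_*\|^2\le d/\alpha .
$$
Then $\gamma=1/(4\sqrt{Ld})$ is admissible. With a suitable $K$, \textsc{Ladder-Sample} reaches total variation error $\eps$ with an expected number of calls that is
$$
O\bigl(\kappa d\log(\kappa d/\eps)+d\log^2(1/\eps)\bigr).
$$
\end{cor}

The forward energy may be arbitrarily stiff and may take the value $+\infty$. The bound on $\nabla u_0(x_*)$ relaxes the centering assumption $\nabla u_0(x_*)=0$ of \cite{VPD}. Given an estimate of this gradient, it can be arranged by moving a linear term from one energy to the other, which only shifts the inputs of the generators.

\subsection{Two Nonsmooth Convex Energies}

When both energies contain hard constraints, the best $M$ in \eqref{eq:onesided} can be exponential in $d$. For example, it is at least $2^d$ at the corner of a cube. We avoid this by slanting the ladder, so that the centers of its Gaussians move toward an interior point as their widths grow.

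\begin{thm}\label{th:convex}
Let $u_0,u_1:\RR^d\to[0,\infty]$ be closed and convex. Suppose we are given $A\ge d$ and $R\ge\varrho>0$ such that
$$
u_0,u_1\le A\ \text{ on }\{\|x\|\le\varrho\},\qquad p(\|x\|>R)\le\eps/4 .
$$
Then there is an algorithm, using only calls to $F_0$ and $F_1$, whose output is within $\eps$ of $p$ in total variation and whose expected number of calls is
$$
O\!\left(\frac{dR^2}{\varrho^2}\left[A^2\log\frac{AR}{\varrho\eps}+\log^2\frac1\eps\right]\right).
$$
\end{thm}

Log-concave densities have exponential tails, so $R$ needs to grow at most like $\log(1/\eps)$. The cost is therefore polylogarithmic in $1/\eps$ with no smoothness assumption on either energy.

\section{Optimality Results}
\label{sec:results}

First, the polynomial cost of GPnP is a property of the chain itself. Take $u_0=u_1=\|x\|^2/2$. Each coordinate has variance $1/2$ under $p$ and variance $(1+\gamma^2)/(2+\gamma^2)$ under $\tilde p_{\gamma^2}$, so a small bias $\eps$ forces $\gamma^2=O(\eps)$. The chain is autoregressive with coefficient $(1+\gamma^2)^{-2}$, so its gap is at most $2\gamma^2$. Its relaxation time is thus $\Omega(1/\eps)$, and Corollary~\ref{cor:smooth} is exponentially better in $\eps$.

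Second, the term $d\log^2(1/\eps)$ cannot be reduced. The hard instance is an interpolation problem in which every pixel but one is measured accurately.

\begin{thm}\label{th:lower}
Let $d\ge4$, $\eps\le1/6000$ and $0<\sigma_y^2\le\eps/d$, and let $u_1(x)=\sum_{k=2}^dx_k^2/(2\sigma_y^2)$. Consider any randomized algorithm that knows $u_1$ and accesses $u_0$ through calls to $F_0$ at adaptively chosen centers and widths. Suppose that it stops almost surely, with output within $\eps$ of $p$ in total variation, for every smooth $u_0$ satisfying
$$
u_0(0)=0,\qquad\nabla u_0(0)=0,\qquad\tfrac12I\preceq\nabla^2u_0\preceq\tfrac32I .
$$
Then for $u_0=\|x\|^2/2$, its expected number of calls is at least
$$
\frac{d-3}{45000}\,\log^2\frac1{1500\,\eps}.
$$
\end{thm}

These instances satisfy Corollary~\ref{cor:smooth} with $\kappa=3$ and $x_*=0$. Consequently, for each fixed $\kappa\ge3$, the worst-case expected number of calls for the class in that corollary is
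$$
\Theta\bigl(d\log^2(1/\eps)\bigr)\qquad\text{whenever } d\ge4 \text{ and } \eps\le\min\bigl\{1/6000,\ e^{-\sqrt{\log d}}\bigr\}.
$$

Knowledge of the forward model does not rescue the earlier methods on these instances. The bound of \cite{LiuChewi}, applied with $F_0$ and gradients of $u_1$, is of order at least $\sqrt d/\sigma_y^2\ge d^{3/2}/\eps$. The correction of \cite{WWD} requires $\gamma^2\le\sigma_y^2\le\eps/d$. On the other hand, with exact gradients of $u_0$, the sampler of \cite{LiuChewi} needs only $\sqrt d$ calls up to logarithmic factors. So for this problem a generator is strictly weaker than a gradient.

\section{Conclusion}

The blur in the GPnP theorem can be chosen independently of the step size, using only the two generators. This reduces the dependence on the accuracy from polynomial to polylogarithmic. For well-conditioned priors and small $\eps$, the resulting cost $\Theta(d\log^2(1/\eps))$ is optimal.

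Like the theorem of \cite{BB}, our results assume exact generators, and we call them at several widths. They do not cover the approximation of a generator by a denoiser plus white noise. We report no experiments and have not optimized the constants. We do not claim that the dependence on $\kappa$ in Corollary~\ref{cor:smooth}, or on $A$ and $R/\varrho$ in Theorem~\ref{th:convex}, is optimal.

\appendix
\section{Proofs}

We use three elementary facts. First, for nonzero finite measures $\xi,\xi'$, the triangle inequality gives
\begin{equation}\label{eq:norm}
\TV\!\left(\frac{\xi}{\|\xi\|_1},\frac{\xi'}{\|\xi'\|_1}\right)\le\frac{\|\xi-\xi'\|_1}{\|\xi\|_1}.
\end{equation}
Second, for $W$ in $\RR^m$ and $k\ge0$, Gaussian concentration gives
\begin{equation}\label{eq:conc}
\E e^{k\|W\|}\le e^{k\sqrt m+k^2/2}.
\end{equation}
Third, let $\varphi$ and $\varphi'$ be the densities of $N(v,bI)$ and $N(v',aI)$, with $a<b$. Completing the square gives
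\begin{equation}\label{eq:gauss}
\frac{(\varphi')^2}{\varphi}=J\,g_{\bar a}(\cdot-\bar v),\qquad
\frac1{\bar a}=\frac2a-\frac1b,\qquad
\bar v=\bar a\left(\frac{2v'}a-\frac vb\right),
\end{equation}
where $J=(1-(1-a/b)^2)^{-d/2}\exp\{\|v-v'\|^2/(2b-a)\}$. In particular,
\begin{equation}\label{eq:J}
J\le\sqrt{4/3}\,e^{1/16}<2\qquad\text{if}\quad 1-\frac ab\le\frac1{2\sqrt d}\ \text{ and }\ \|v-v'\|^2\le\frac b{16}.
\end{equation}

\begin{lemma}\label{lem:coin}
For any ladder, the ladder coin stops almost surely and shows heads with probability $H_n/(H_0+H_n)$. Suppose also that
\begin{equation}\label{eq:hyp}
H_k\le MH_j\quad(0\le j\le k\le n),\qquad
\int f\,\frac{\varphi_{j+1}^2}{\varphi_j}\,dx\le DH_{j+1}\quad(0\le j<n).
\end{equation}
Then its expected number of calls is at most $2(1+D)M^2n(n+1)$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:coin}]
Define
$$
c_j=\frac12\int f\,\frac{\varphi_j\varphi_{j+1}}{\varphi_j+\varphi_{j+1}}\,dx>0,\qquad \Omega_j=\sum_{k<j}\frac1{c_k}.
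$$
The walk moves from $j$ to $j+1$ with probability $c_j/H_j$, and back with probability $c_j/H_{j+1}$. So it is an irreducible birth-death chain, reversible with respect to the weights $H_j$. The function $j\mapsto\Omega_j$ is harmonic at the interior rungs. Hence the walk from $j$ reaches $n$ before $0$ with probability $\Omega_j/\Omega_n$.

A trial started at $0$ therefore crosses with probability $(c_0/H_0)(\Omega_1/\Omega_n)=1/(H_0\Omega_n)$. Likewise, a trial started at $n$ crosses with probability $1/(H_n\Omega_n)$. The ratio of these is $H_n/H_0$, which proves the first claim.

Consider a trial started at $n$. The expected number of steps it takes from an interior rung $j$ is the total probability of all paths from $n$ to $j$ that stay in the interior after time $0$. By reversibility, each such path has $H_j/H_n$ times the probability of its reversal, and the reversals have total probability $\Omega_j/\Omega_n$. So the expected number of steps from $j$ is $H_j\Omega_j/(H_n\Omega_n)$. This formula also holds for $j=0$ and $j=n$. For a trial started at $0$, the corresponding number is $H_j(\Omega_n-\Omega_j)/(H_0\Omega_n)$.

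By Wald's identity, the expected total number of steps is the expected length of a trial divided by its probability of crossing. This equals
\begin{equation}\label{eq:cost}
\sum_{j=0}^nH_j\,\frac{H_0\Omega_j+H_n(\Omega_n-\Omega_j)}{H_0+H_n}.
\end{equation}

Now assume \eqref{eq:hyp}. Let $Y\sim f\varphi_{j+1}/H_{j+1}$ and $\xi=\varphi_{j+1}(Y)/\varphi_j(Y)$, so that $\E\xi\le D$. By Jensen's inequality,
$$
c_j=\frac{H_{j+1}}2\,\E\frac1{1+\xi}\ge\frac{H_{j+1}}{2(1+D)}.
$$
It follows that $H_j\Omega_j\le2(1+D)Mj$ and $H_n(\Omega_n-\Omega_j)\le2(1+D)M(n-j)$. Since also $H_j\le MH_0$ and $M\ge1$, each term of \eqref{eq:cost} is at most $2(1+D)M^2n$. Each step makes at most one call.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:chain}]
Write $\mu=\tilde p_{\gamma^2}$ and $S=P^K$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\mu)$. The operator $S$ is self-adjoint. For every $x$, the law $S(x,\cdot)$ is absolutely continuous with respect to $\mu$, because $h_{\gamma^2}>0$. Also $r\mu=\bar r\,\tilde p_{\tau^2}$ with $\bar r=Z_{\tau^2}/Z_{\gamma^2}$. By Lemma~\ref{lem:coin}, $\textsc{Coin}(x)$ shows tails with probability $1/(1+r(x))$.

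(a) Let $w(x)$ be the probability that a step from $x$ never sees heads. Conditioning on the first toss gives $(1+r)w=Sw$. Integrating against $\mu$ gives $\int rw\,d\mu=0$, so $w=0$ $\mu$-almost everywhere. Then $Sw=0$ everywhere, and hence $w=0$ everywhere.

Let $\phi$ be bounded and put $\psi=Q\phi$. Conditioning on the first toss gives $(1+r)\psi=r\phi+S\psi$, that is,
\begin{equation}\label{eq:resolvent}
r\phi=r\psi+(I-S)\psi .
\end{equation}
If $\phi'$ is another bounded function and $\psi'=Q\phi'$, then
$$
\langle r\phi,Q\phi'\rangle=\langle r\psi,\psi'\rangle+\langle(I-S)\psi,\psi'\rangle .
$$
The right side is symmetric in $\phi$ and $\phi'$. So $Q$ is reversible with respect to $r\mu$, and hence with respect to $\tilde p_{\tau^2}$.

(b) Convolving \eqref{eq:onesided} with a Gaussian gives
\begin{equation}\label{eq:mono}
h_s\le Mh_t\qquad\text{for }0\le s\le t\le\gamma^2 .
\end{equation}
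For the ladder \eqref{eq:ladder}, we have $H_j=h_{t_j}(x)$, so the first part of \eqref{eq:hyp} holds. Moreover,
$$
1-t_{j+1}/t_j\le(2/n)\log(\gamma/\tau)\le1/(2\sqrt d).
$$
By \eqref{eq:gauss} and \eqref{eq:J}, $\varphi_{j+1}^2/\varphi_j\le2g_{\bar a}(\cdot-x)$ for some $\bar a<t_{j+1}$. So \eqref{eq:mono} gives the second part of \eqref{eq:hyp} with $D=2M$. Lemma~\ref{lem:coin} now bounds the cost of a toss by $6M^3n(n+1)$.

Let $T$ be the number of tosses in a step from $x$, and let $N_k(x)=\E\min(T,k)$. Then
$$
(1+r)N_{k+1}=1+r+SN_k\le1+r+SN_{k+1}.
$$
Integrating gives $\int rN_{k+1}\,d\mu\le1+\bar r$. Letting $k\to\infty$, the mean of $T$ under $\tilde p_{\tau^2}$ is at most $1+1/\bar r$. By \eqref{eq:onesided}, $Z_{\tau^2}\ge Z/M$, which gives the stated bound.

Finally, let $\phi$ be bounded with $\int r\phi\,d\mu=0$. Then $\int r\psi\,d\mu=0$ as well. Since $r\le M$,
$$
\langle(I-S)\psi,\psi\rangle\ge\lambda\Var_\mu\psi\ge\frac\lambda M\int r\,(\psi-\E_\mu\psi)^2d\mu\ge\frac\lambda M\langle r\psi,\psi\rangle .
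$$
Pairing \eqref{eq:resolvent} with $\psi$ gives $(1+\lambda/M)\langle r\psi,\psi\rangle\le\langle r\phi,\psi\rangle$. By the Cauchy--Schwarz inequality and the density of bounded functions, the norm of $Q$ on mean-zero functions is at most $M/(M+\lambda)$.
\end{proof}

\begin{lemma}\label{lem:factory}
Given a coin with probability of heads $r/(1+r)$, where $r\le3$ is unknown, one can simulate an event of probability $r/4$ using at most $950$ expected tosses.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:factory}]
Huber \cite{Huber} proved the following. For known $C>1$ and $\delta\in(0,1)$, a coin with unknown probability $b\le(1-\delta)/C$ can be turned into a coin with probability $Cb$, using at most $9.5C/\delta$ expected tosses.

Here $b=r/(1+r)\le3/4$, so we may take $C=5/4$ and $\delta=1/16$, at a cost of $190$ tosses. Draw $N$ with $\Pr(N=k)=\frac15(\frac45)^{k-1}$ for $k\ge1$, and simulate $N$ independent coins with probability $5b/4$. All of them show heads with probability $\frac14\sum_{k\ge1}b^k=r/4$, and $\E N=5$.
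\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sample}]
Admissibility gives \eqref{eq:onesided} with $M=\sqrt e$, so $r\le3$. By Theorem~\ref{th:chain}(b), Lemma~\ref{lem:factory} and Wald's identity, each acceptance test costs $O(d\log^2(1/\eps))$ expected calls, whatever the proposed point.

Let $\mu=\tilde p_{\gamma^2}$, $\nu=P^K(x_{\rm init},\cdot)$ and $a=r/4$. By \eqref{eq:adm},
$$
\int a\,d\mu=\frac{Z_{\tau^2}}{4Z_{\gamma^2}}\ge\frac1{4e}\ge\frac1{11},\qquad
\int a\,d\nu\ge\frac1{11}-\frac1{50}\ge\frac1{15}.
$$
So the expected number of rounds is at most $15$. Each round uses $2K$ calls for its sweeps, which proves the cost bound.

The output has law proportional to $a\nu$, while $a\mu$ is proportional to $\tilde p_{\tau^2}$. By \eqref{eq:norm}, these laws differ by at most $11\cdot2\eps/50\le\eps/2$. Finally, \eqref{eq:adm} gives $\tilde p_{\tau^2}\ge e^{-\tau/\gamma}p$, so $\TV(\tilde p_{\tau^2},p)\le\tau/\gamma=\eps/2$.
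\end{proof}

The next lemma is a version of the known contraction estimates in \cite{LST,VPD}. We include the proof to cover extended-valued energies. Let $\bar F_i(v)$ be the mode of $q_i(\cdot|v;\gamma)$, that is, the proximal map of $u_i$.

\begin{lemma}\label{lem:mix}
Let each $u_i$ be closed and $\alpha_i$-strongly convex, with $\alpha_i\ge0$ and $\alpha=\alpha_0+\alpha_1>0$, and put $\rho=1/(1+\alpha\gamma^2)$. Suppose that $\|\bar F_i(x_\circ)-x_\circ\|^2\le\gamma^2\Gamma$ for $i=0,1$, where $\Gamma\ge d$. Then for all $x$ and $K\ge0$,
$$
\TV\bigl(P^{K+1}(x,\cdot),\tilde p_{\gamma^2}\bigr)\le\rho^K\left(\frac{\|x-x_\circ\|}{2\gamma}+\frac{2\sqrt\Gamma}{1-\rho}\right).
$$
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
We use three standard properties of an $m$-strongly log-concave law $\nu$; see \cite{Chewi}. Its covariance is at most $I/m$. It satisfies $\mathcal W_2^2(\nu',\nu)\le(2/m)\KL(\nu'\|\nu)$, where $\mathcal W_2$ is the Wasserstein distance. Its mean squared distance from its mode is at most $d/m$.

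The laws $q_i(\cdot|v;\gamma)$ form an exponential family with natural parameter $v/\gamma^2$, and they are $m$-strongly log-concave with $m=\alpha_i+\gamma^{-2}$. By the covariance bound, the KL divergence between the laws at $v$ and $v'$ is at most $\|v-v'\|^2/(2m\gamma^4)$. Their $\mathcal W_2$ distance is therefore at most $\|v-v'\|/(1+\alpha_i\gamma^2)$. By Pinsker's inequality, their total variation distance is at most $\|v-v'\|/(2\gamma)$.

So $P$ contracts $\mathcal W_2$ by the factor $\rho$. With $\mu=\tilde p_{\gamma^2}$, using the last sweep to pass to total variation, we get
$$
\TV(P^{K+1}(x,\cdot),\mu)\le\rho^K\,\mathcal W_2(\delta_x,\mu)/(2\gamma).
$$
Each $q_i(\cdot|x_\circ;\gamma)$ is within $2\gamma\sqrt\Gamma$ of $\delta_{x_\circ}$ in $\mathcal W_2$. Since $F_1$ is nonexpansive in $\mathcal W_2$, the law $P(x_\circ,\cdot)$ is within $4\gamma\sqrt\Gamma$ of $\delta_{x_\circ}$. Hence
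$$
\mathcal W_2(\delta_{x_\circ},\mu)\le4\gamma\sqrt\Gamma+\rho\,\mathcal W_2(\delta_{x_\circ},\mu).
$$
This distance is finite because $\mu$ is log-concave. Solving for it and applying the triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
Let $t\le\gamma^2=1/(16Ld)$. Jensen's inequality and smoothness give $h_t\ge e^{-Ldt/2}h_0$, which implies the first part of \eqref{eq:adm}.

Put $\ell=\nabla u_0(x_*)$ and $V=u_0+u_1-(u_0+u_1)(x_*)$. Since $u_0$ is smooth and convex, and $-\ell\in\partial u_1(x_*)$,
$$
\|\nabla u_0(x)-\ell\|^2\le2L\bigl(u_0(x)-u_0(x_*)-\ell\cdot(x-x_*)\bigr)\le2LV(x).
$$
Bounding $u_0$ below by its tangent plane at $x$ then gives, wherever $V(x)<\infty$,
$$
h_t(x)\le h_0(x)\,e^{t\|\nabla u_0(x)\|^2/2}\le h_0(x)\,e^{Ldt+2LtV(x)}.
$$
For $0\le a<1$, convexity gives $V(x_*+(1-a)y)\le(1-a)V(x_*+y)$, and so $\int e^{-(1-a)V}\le(1-a)^{-d}\int e^{-V}$. Taking $a=2Lt\le1/8$, we obtain
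$$
Z_t/Z\le e^{Ldt}(1-2Lt)^{-d}\le e^{4Ldt}=e^{t/(4\gamma^2)}.
$$
This implies the second part of \eqref{eq:adm}.

We have $\bar F_0(x_*+\gamma^2\ell)=x_*=\bar F_1(x_*-\gamma^2\ell)$, and proximal maps are nonexpansive. So $\|\bar F_i(x_*)-x_*\|\le\gamma^2\|\ell\|\le\gamma/4$. Lemma~\ref{lem:mix} applies with $x_\circ=x_*$, $\Gamma=d$ and $\alpha\gamma^2=1/(16\kappa d)$. It shows that $K=O(\kappa d\log(\kappa d/\eps))$ suffices in Theorem~\ref{th:sample}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:convex}]
Replace $u_1$ by $u_1+\|x\|^2/(2R^2)$. By completing the square, a call to the new generator is a single call to the old one. In this proof, $f_1$ and $Z$ refer to the new energy, while $p$ remains the original posterior. Define
$$
w(x)=e^{(\|x\|^2/R^2-1)/2}\,\mathbf 1\{\|x\|\le R\}\in[0,1].
$$
Then $wf_0f_1$ is proportional to $p$ restricted to the ball of radius $R$. The added quadratic can only increase the probability of this ball, so
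\begin{equation}\label{eq:w}
\int wf_0f_1\,dx\ge e^{-1/2}(1-\eps/4)Z\ge Z/2 .
\end{equation}
Put $B=A+1$. Both energies are nonnegative, convex, and at most $B$ on the ball of radius $\varrho$. Therefore
\begin{equation}\label{eq:shrink}
f_i\bigl((1-\theta)y+z\bigr)\ge e^{-B\theta}f_i(y)\qquad\text{if }0\le\theta\le1\text{ and }\|z\|\le\theta\varrho .
\end{equation}
Finally, set
$$
c=\frac{\varrho}{6\sqrt d},\qquad s_0=\frac1{12B},\qquad
\Phi_i(v,s)=\E f_i(v+csW),\qquad m_s=\Phi_0(\cdot,s)\,\Phi_1(\cdot,s).
$$

\emph{Step 1: the bias.} We show that
\begin{equation}\label{eq:bias}
\|m_s-f_0f_1\|_1\le6BsZ\qquad\text{for }0<s\le s_0 .
\end{equation}
For $z=(z_0,z_1)\in\RR^{2d}$, let $\pi_z(x)=f_0(x+z_0)f_1(x+z_1)$ and $\zeta=\|z\|/\varrho$.

Apply \eqref{eq:shrink} with $\theta=\zeta/(1+\zeta)$, first with $y=x+z_i$ and shift $-(1-\theta)z_i$, and then with $y=x$ and no shift. This shows that both $\pi_z(x)$ and $\pi_0(x)$ are at most $e^{2B\zeta}\pi_0(x/(1+\zeta))$. The integral of this envelope is at most $e^{3B\zeta}Z$, so
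$$
\int(\pi_z-\pi_0)_+\le(e^{3B\zeta}-1)Z .
$$
If $\zeta<1$, then \eqref{eq:shrink} with $\theta=\zeta$ gives $\pi_z((1-\zeta)x)\ge e^{-2B\zeta}\pi_0(x)$. Hence $\int\pi_z\ge(1-\zeta)^de^{-2B\zeta}Z\ge(1-3B\zeta)Z$. The final bound is trivial if $\zeta\ge1$. Together these give
$$
\|\pi_z-\pi_0\|_1=2\int(\pi_z-\pi_0)_++Z-\int\pi_z\le3(e^{3B\zeta}-1)Z .
$$
Now $m_s$ is the average of $\pi_z$ over $z\sim N(0,c^2s^2I_{2d})$. By \eqref{eq:conc} with $k=Bs/(2\sqrt d)$, we have $\E e^{3B\zeta}\le e^{Bs}\le1+2Bs$. This proves \eqref{eq:bias}.

\emph{Step 2: comparing two scales.} Let $0<s<s'\le s_0$ and $\theta=(s'-s)/(1-s)$. Then $s'=(1-\theta)s+\theta$ and $1-s'=(1-\theta)(1-s)$. We show that
\begin{equation}\label{eq:cone}
\Phi_i(v,s)\le3\,\Phi_i(v',s')\qquad\text{if }\|v'-(1-\theta)v\|\le\theta\varrho/2 .
\end{equation}
Put $\beta=1-\theta/s'\in(0,1)$. For any vector $\xi$, the vector $W'=\beta W+(1-\beta)\xi$ satisfies
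$$
v'+cs'W'=(1-\theta)(v+csW)+\bigl(v'-(1-\theta)v\bigr)+c\theta\xi .
$$
If $\|\xi\|\le3\sqrt d$, then \eqref{eq:shrink} and $\theta\le s_0$ give $f_i(v'+cs'W')\ge e^{-1/12}f_i(v+csW)$.

If $\beta\le1/2$, take $\xi\sim N(0,\frac{1+\beta}{1-\beta}I)$ independent of $W$. Then $W'$ is standard Gaussian, and $\|\xi\|\le3\sqrt d$ with probability at least $2/3$ by Markov's inequality.

If $\beta>1/2$, take $\xi$ to be the projection of $W$ onto the ball of radius $\sqrt d$. The map $W\mapsto W'$ fixes that ball. Outside it, the map preserves directions and sends the radius $a$ to $a'=\beta a+(1-\beta)\sqrt d\in[\sqrt d,a]$. The density $\chi$ of $\|W\|$ decreases on $[\sqrt d,\infty)$, so the density of $\|W'\|$ at $a'$ is $\chi(a)/\beta\le2\chi(a')$. Thus the law of $W'$ is at most twice the standard Gaussian law.

In both cases $\Phi_i(v',s')\ge\frac12e^{-1/12}\Phi_i(v,s)$, which proves \eqref{eq:cone}.

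\emph{Step 3: the slanted ladder.} Let $\eta=c/(8R)$ and $s_j=s_0(1-\eta)^j$. Let $n$ be the least integer with $s_n\le\eps s_0/4$, so that $n=O(\sqrt d\,(R/\varrho)\log(1/\eps))$. For $\|x\|\le2R$, let $\varphi_j$ be the density of $N((1-s_j)x,c^2s_j^2I)$. With $f=f_i$, we have $H_j=\Phi_i((1-s_j)x,s_j)$. So \eqref{eq:cone} gives the first part of \eqref{eq:hyp} with $M=3$.

Consecutive rungs satisfy the conditions in \eqref{eq:J}, because $2\eta\le1/(2\sqrt d)$ and $\eta s_j\|x\|\le cs_j/4$. Write $s=s_{j+1}$ and $\omega=1+2\eta-\eta^2$. By \eqref{eq:gauss},
$$
\int f_i\,\frac{\varphi_{j+1}^2}{\varphi_j}\le2\,\Phi_i\bigl((1-\hat s)x,\bar s\bigr),\qquad
\bar s=\frac s{\sqrt\omega},\qquad\hat s=\frac{s(1+\eta)}\omega .
$$
Here $\hat s/\bar s=\sqrt{1+2\eta^2/\omega}$, so $0\le\hat s-\bar s\le\eta^2s$. Also $\omega\ge1+\eta$, so $\theta=(s-\bar s)/(1-\bar s)\ge\eta s/4$. Hence
$$
\bigl\|(1-s)x-(1-\theta)(1-\hat s)x\bigr\|=(1-\theta)(\hat s-\bar s)\|x\|\le2R\eta^2s\le\theta c\le\theta\varrho/2 .
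$$
By \eqref{eq:cone}, the second part of \eqref{eq:hyp} holds with $D=6$. Lemmas~\ref{lem:coin} and~\ref{lem:factory} therefore let us simulate, with $O(n^2)$ expected calls, an event $E_i$ of probability
$$
\frac{\Phi_i((1-s_n)x,s_n)}{4\,\Phi_i((1-s_0)x,s_0)}.
$$

\emph{Step 4: the sampler.} Put $\gamma=\sqrt2\,cs_0$. In each round, run $K$ sweeps from the origin to get $X$, and set
$$
Y=F_0(X;\gamma),\qquad V=\frac{X+Y}2+\frac\gamma2W,\qquad x=\frac V{1-s_0},\qquad V'=(1-s_n)x .
$$
Discard the round with probability $1-w(V')$. If it survives, then $\|x\|\le2R$. In that case simulate $E_0$ and $E_1$ independently, and output $V'$ if both occur. Otherwise begin a new round. Given $V$, the probability of acceptance is $w(V')m_{s_n}(V')/(16\,m_{s_0}(V))$.

Suppose first that $X\sim\tilde p_{\gamma^2}$ exactly. The identity
$$
g_{\gamma^2}(y-y')\,g_{\gamma^2/4}\!\left(v-\tfrac{y+y'}2\right)=g_{\gamma^2/2}(v-y)\,g_{\gamma^2/2}(v-y')
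$$
shows that $V$ has density proportional to $m_{s_0}$. So the output has density proportional to $wm_{s_n}$. By \eqref{eq:bias}, $\|m_{s_n}-f_0f_1\|_1\le\eps Z/8$ and $\int m_{s_0}\le3Z/2$. By \eqref{eq:norm} and \eqref{eq:w}, the output is within $\eps/4$ of $p$ conditioned on the ball of radius $R$, and hence within $\eps/2$ of $p$. A round accepts with probability
$$
\left(\frac{1-s_0}{1-s_n}\right)^{d}\frac{\int wm_{s_n}}{16\int m_{s_0}}\ge\frac{11}{12}\cdot\frac{7/16}{24}\ge\frac1{64}.
$$

Now choose $K$ so that the law of $X$ is within $\eps/256$ of $\tilde p_{\gamma^2}$. By \eqref{eq:norm}, the output law changes by at most $\eps/2$. The probability of acceptance remains at least $1/128$. Since $\|\bar F_i(0)\|^2\le2\gamma^2u_i(0)$, Lemma~\ref{lem:mix} applies with $x_\circ=0$, $\Gamma=2B$ and $\alpha=R^{-2}$. It gives
$$
K=O\bigl(dA^2(R/\varrho)^2\log(AR/(\varrho\eps))\bigr).
$$
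The expected total cost is $O(K+n^2)$, as claimed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
We use Le Cam's two-point method with a logarithmic cutoff function, which spreads the difference between two priors evenly over many scales. Write $x=(x_1,z)$ with $z\in\RR^{d-1}$. Put
$$
\eta=150\eps\le\tfrac1{40},\qquad\delta=10\eta\le\tfrac14,\qquad\Lambda=\log(1/\delta)>1,
$$
and define
$$
\psi(z)=\frac1\Lambda\log\frac{1+\|z\|^2}{\delta+\|z\|^2}\in(0,1],\qquad b(x)=\cos(x_1)\,\psi(z).
$$
The two energies are $u_0=\|x\|^2/2$ and $u_0'=u_0+\eta(b-1)$. Let $p$ and $p'$ be their posteriors.

\emph{Step 1: both energies are in the class.} Direct calculation gives
\begin{equation}\label{eq:psi}
\psi\le\frac2{\Lambda\|z\|},\qquad
\|\nabla\psi\|\le\min\left\{\frac1{\sqrt\delta},\frac2{\Lambda\|z\|}\right\},\qquad
\|\nabla^2\psi\|\le\frac4\delta .
\end{equation}
The first bound uses $\log(1+a^2)\le2a$. The second uses $\|\nabla\psi\|\le2\|z\|/(\Lambda(\delta+\|z\|^2))$. The third uses the fact that the Hessian of $\log(a+\|z\|^2)$ has norm at most $2/a$. Thus $\eta\|\nabla^2b\|\le5\eta/\delta=1/2$. Since $b(0)=1$ and $\nabla b(0)=0$, the energy $u_0'$ is in the class.

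\emph{Step 2: the posteriors are $3\eps$ apart.} Under $p$, the coordinate $x_1$ is standard Gaussian and independent of $z$, and $\E\|z\|^2\le d\sigma_y^2\le\delta$. As a function of $\|z\|^2$, $\psi$ is convex and decreasing. So $\E\psi\ge\Lambda^{-1}\log(1/(2\delta))\ge1/2$. Conditioning on $x_1$ gives
$$
\Var_p\,b\ge(\E\psi)^2\,\Var(\cos x_1)\ge(1-e^{-1})^2/8 .
$$
For $0\le a\le\eta$, let $p_a\propto pe^{-ab}$. Then $p_a\ge e^{-2\eta}p$, so $\Var_{p_a}b\ge e^{-2\eta}\Var_p\,b\ge1/25$. Since $|b|\le1$,
$$
2\,\TV(p,p')\ge\E_p\,b-\E_{p'}\,b=\int_0^\eta\Var_{p_a}b\;da\ge\frac\eta{25}=6\eps .
$$

\emph{Step 3: each call reveals little.} Fix any center and width, and let $q$ and $q'$ be the laws of the answer under $u_0$ and $u_0'$. Then $q$ is Gaussian with covariance $s^2I$ for some $s>0$, and $q'\propto qe^{-\eta b}$. Using $e^y\le1+y+y^2$ for $|y|\le1$, then the Gaussian Poincar\'e inequality, and then \eqref{eq:psi}, we get
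$$
\KL(q\|q')=\log\E_q\,e^{-\eta(b-\E_qb)}\le\eta^2\Var_q\,b\le\eta^2s^2\,\E_q\|\nabla b\|^2\le\frac{4\eta^2}{\Lambda^2}\,\E_q\frac{s^2}{\|z\|^2}.
$$
Under $q$, the variable $\|z\|^2/s^2$ is noncentral chi-square with $d-1$ degrees of freedom. It stochastically dominates the central one, whose reciprocal has mean $1/(d-3)$. So, for every center and width,
$$
\KL(q\|q')\le\frac{4\eta^2}{\Lambda^2(d-3)}.
$$

\emph{Step 4: counting calls.} Let $N$ be the number of calls under $u_0$. Truncate the algorithm after $k$ calls, letting it output a special symbol if it has not stopped. By the chain rule and data processing, the KL divergence between its outputs under $u_0$ and $u_0'$ is at most $4\eta^2\,\E N/(\Lambda^2(d-3))$.

As $k\to\infty$, both output laws converge in total variation to those of the full algorithm. By Step~2 and the accuracy assumption, the limits are at least $\eps$ apart. Pinsker's inequality now gives
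$$
2\eps^2\le\frac{4\eta^2\,\E N}{\Lambda^2(d-3)} .
$$
Substituting $\eta=150\eps$ and $\Lambda=\log(1/(1500\eps))$ proves the theorem.
\end{proof}

\end{document}
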